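# Fixed-Parameter Algorithms for the Extended Global Cardinality Constraint and General Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended global cardinality constraint (extended-*gcc*), in which each value has an arbitrary list of admissible cardinalities, and the general factor problem that contains it. Both are NP-hard, and both are polynomial when no list has a gap of two or more consecutive integers. We prove that both are fixed-parameter tractable in the number of lists that have such a gap. When all but $k$ lists are intervals, we enforce domain consistency on extended-*gcc* in $2^k$ times polynomial time. Under the Strong Exponential Time Hypothesis the base 2 is optimal, even when $k$ counts all values. The previous fixed-parameter bound was doubly exponential in the number of values. We also find general factors in $12^k$ times polynomial time when all but $k$ lists are intervals or parity intervals. This solves the unrestricted problem in time single-exponential in the number of vertices.

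## 1 Introduction

The global cardinality constraint (*gcc*) restricts how often each value is taken by a set of variables. In many solvers these cardinalities are themselves variables [17], and their domains may have holes. We call the domain of a cardinality variable a *list*. Régin [19] enforces domain consistency in polynomial time when all lists are intervals. Quimper et al. [18] give a faster algorithm and prune the cardinality bounds, but they also prove that the problem is NP-hard for arbitrary lists. In this paper we study how much each irregular list adds to the cost of complete propagation.

Several tractable cases are known. Extended-*gcc* is a special case of the general factor problem of Lovász [13], which Cornuéjols [6] solves in polynomial time when no list has a *long gap*, that is, a gap of two or more consecutive integers. Samer and Szeider [20] treat value graphs of bounded treewidth. Bessiere et al. [2] obtain fixed-parameter tractability in the total number of holes, and Gaspers and Szeider [10] give evidence against a polynomial kernel for that parameter. Gutin et al. [11] decide satisfiability in time $2^{d^2}(d+1)^{d2^d+d}n^{O(1)}$, where $n$ is the number of variables and $d$ the number of values. They also prove that bipartite general factor is W[1]-hard in the size of one side, and ask which restrictions on the lists make such problems fixed-parameter tractable. Marx et al. [16] give tight bounds in terms of treewidth and the largest list entry. In terms of the number $\nu$ of vertices, their algorithm, like the enumeration of all degree sequences, takes time $\nu^{O(\nu)}$.

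Our main result is that general factor, on arbitrary graphs, is fixed-parameter tractable in the number $k$ of lists with a long gap (Theorem 4). These $k$ lists may have any number of gaps, and every other list may have any number of gaps of length one. The case $k=0$ is Cornuéjols's theorem, which we use as a subroutine. The tractability result of Gutin et al. is the case of a bipartite graph whose exceptional vertices lie on one side and whose other side has singleton lists. Our dependence on $k$ is doubly exponential.

We do much better when the remaining lists are simpler. If all but $k$ lists are intervals, we enforce domain consistency on extended-*gcc* in time $2^k(n+d)^{O(1)}$ (Theorem 1). Under the Strong Exponential Time Hypothesis, even time $(2-\varepsilon)^d(n+d)^{O(1)}$ is impossible (Theorem 2). If all but $k$ lists are intervals or parity intervals, we find a general factor in time $12^k\nu^{O(1)}$ (Theorem 3). To our knowledge this is the first $2^{O(\nu)}$ algorithm for arbitrary lists. All our algorithms are deterministic.

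## 2 Problem Definition

We write $[a,b]$ for a set of consecutive integers and $z(S)$ for $\sum_{v\in S}z_v$. A *list* is a nonempty set of nonnegative integers. A *gap* of a list $K$ is a maximal run of integers between two elements of $K$ that is disjoint from $K$. A gap is *long* if it has at least two elements, and a list is *smooth* if it has no long gap. A *parity interval* is a list $\{a,a+2,\dots,b\}$.

An instance of extended-*gcc* has a set $X$ of $n$ variables, a set $D$ of $d$ values, a domain $dom(x)\subseteq D$ for each variable, and a list $K(v)\subseteq[0,n]$ for each value. A solution assigns to each variable a value in its domain, so that the number of variables assigned to $v$ belongs to $K(v)$.

**Definition 1 (Domain Consistency).** *An instance is domain consistent if every $v\in dom(x)$ is assigned to $x$ in some solution, and every $j\in K(v)$ is the cardinality of $v$ in some solution.*

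Each of these conditions is one satisfiability test, with $dom(x)$ replaced by $\{v\}$ or $K(v)$ by $\{j\}$. None of our parameters increases under these replacements, so it suffices to decide satisfiability. A solution can be constructed by repeating the tests.

**Definition 2 (General Factor).** *Given a graph with a list $K(v)\subseteq[0,\deg(v)]$ at each vertex, a general factor is a spanning subgraph in which the degree of each vertex belongs to its list.*

Extended-*gcc* is general factor on the bipartite graph that joins each variable to the values in its domain, with list $\{1\}$ at each variable. We use the theorem of Cornuéjols [6] in this form: *if all lists are smooth, one can find a general factor, or decide that there is none, in polynomial time.*

Throughout, "poly" denotes a polynomial in the input size whose degree does not depend on any parameter.

## 3 Domain Consistency with Few Non-Interval Lists

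The feasible cardinality vectors are described by Hall-type inequalities. We count the vectors that satisfy these inequalities and lie in the lists, without enumerating them.

### 3.1 Counting the Feasible Vectors

A set function $g$ is *supermodular* if $g(S)+g(T)\le g(S\cup T)+g(S\cap T)$ for all $S,T$. Let $g$ be supermodular on the subsets of $V$, with $g(\emptyset)=0$. Given $z\in\mathbb Z^V$, call $S$ *violated* if $z(S)<g(S)$. Define $\mu_z(\emptyset)=1$ and, for $S\ne\emptyset$,

$$\mu_z(S)=\begin{cases}-\sum_{T\subsetneq S}\mu_z(T)&\text{if $S$ is violated,}\\0&\text{otherwise.}\end{cases}$$

The number $\mu_z(S)$ depends only on the coordinates of $z$ in $S$. The next lemma is a relative of the Brianchon–Gram expansion of polymatroids due to Derksen and Fink [8]. Its proof follows that of Weisner's theorem [22].

**Lemma 1.** *The sum $\sum_{T\subseteq V}\mu_z(T)$ is 1 if no set is violated, and 0 otherwise.*

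*Proof.* The first case is clear. In the second, let $S^*$ maximize $e=g-z$, so that $S^*$ is violated. If $T$ is violated then so is $T\cup S^*$, because
$$e(T\cup S^*)\ge e(T)+e(S^*)-e(T\cap S^*)\ge e(T)>0.$$
For $R\supseteq S^*$, let $m(R)$ be the sum of $\mu_z(T)$ over the sets $T$ with $T\cup S^*=R$. If $R$ is not violated, every term is zero. If $R$ is violated, then
$$\sum_{S^*\subseteq R'\subseteq R}m(R')=\sum_{T\subseteq R}\mu_z(T)=0.$$
By induction on $|R|$, all $m(R)$ vanish. Their total is the sum in the statement. □

**Lemma 2.** *Let $V\subseteq\Omega$ with $|V|=k$, and let $K(v)\subseteq[-N,N]$ for $v\in V$. Let $b$ be an explicitly given function on the subsets of $\Omega$, with $b(\emptyset)=0$, that is a modular function minus a directed cut function with nonnegative capacities. For all $j$, the number of $z\in\prod_vK(v)$ such that $z(V)=j$ and*
$$z(Y\cap V)\ge b(Y)\quad\text{for all }Y\subseteq\Omega$$
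*can be computed in $2^k$ times a polynomial in $N$ and the size of $b$.*

*Proof.* Put $g(S)=\max\{b(Y):Y\cap V=S\}$. Each value of $g$ is found by one minimum cut computation. The function $g$ is supermodular, as one sees by applying the supermodularity of $b$ to two maximizers. If $g(\emptyset)>0$, all counts are zero. Otherwise $g(\emptyset)=0$, and we must count the vectors with no violated set.

Number the elements of $V$ from 1 to $k$ and define the Laurent polynomials
$$\varphi_v=\sum_{j\in K(v)}t^j,\qquad E_S=\sum_{z\in\prod_{v\in S}K(v)}\mu_z(S)\,t^{z(S)},\qquad Z_{S,i}=\sum_{\substack{T\subseteq S\\S-T\subseteq[1,i]}}E_T\prod_{v\in S-T}\varphi_v.$$
By Lemma 1, the coefficient of $t^j$ in $Z_{V,k}$ is the required count.

For $S\ne\emptyset$, let $B_S=\sum_{T\subsetneq S}E_T\prod_{v\in S-T}\varphi_v$. By the definition of $\mu_z$, the polynomial $-E_S$ consists of the terms of $B_S$ of degree less than $g(S)$. Grouping the sets $T$ by the largest element of $S-T$ gives $B_S=\sum_{i\in S}\varphi_iZ_{S-i,i-1}$. The same grouping gives the update of $Z_{S,i}$ in Algorithm 1, which is the usual fast zeta transform [3].

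The algorithm performs at most $k2^k$ multiplications of polynomials with degrees in $[-kN,kN]$. It may work modulo any integer larger than $(2N+1)^k$. □

> $Z_{\emptyset,i}\leftarrow1$ for $0\le i\le k$
> **for** each nonempty $S\subseteq V$, by increasing size, **do**
>   $B\leftarrow\sum_{i\in S}\varphi_iZ_{S-i,i-1}$
>   $Z_{S,0}\leftarrow-(\text{the terms of $B$ of degree less than }g(S))$
>   **for** $i=1,\dots,k$ **do**
>     **if** $i\in S$ **then** $Z_{S,i}\leftarrow Z_{S,i-1}+\varphi_iZ_{S-i,i-1}$ **else** $Z_{S,i}\leftarrow Z_{S,i-1}$
> **return** $Z_{V,k}$

**Algorithm 1:** Counts the vectors in the lists that violate no set.

### 3.2 Pruning the Domains

Let $H$ be the set of the $k$ values whose lists are not intervals. We build a network on $X\cup D\cup\{o\}$, where $o$ is a new node. Each variable supplies one unit and has an arc with bounds $[0,1]$ to each value in its domain. Each value $v\notin H$ has an arc to $o$ whose bounds are the ends of $K(v)$. Each node $v$ of $V=H\cup\{o\}$ has a demand $z_v\in K(v)$, where $K(o)=[0,n]$. The constraint is satisfiable iff some choice of demands admits an integral flow.

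By Hoffman's theorem [21], such a flow exists iff $z(V)=n$ and every node set $Y$ satisfies
$$z(Y\cap V)\ge|Y\cap X|+l(\text{arcs entering }Y)-u(\text{arcs leaving }Y),$$
where $l$ and $u$ are the lower and upper bounds. The right side is a modular function minus the cut function with capacities $u-l$. Lemma 2 now gives the following.

**Theorem 1.** *If all but $k$ lists are intervals, domain consistency can be enforced on extended-gcc in time $2^k(n+d)^{O(1)}$. In particular, time $2^d(n+d)^{O(1)}$ suffices for every instance.*

## 4 Optimality of the Base

The Strong Exponential Time Hypothesis (SETH) [12] states that for every $\varepsilon>0$ there is an $\ell$ such that $\ell$-SAT on $d$ variables cannot be solved in time $(2-\varepsilon)^d\,\mathrm{poly}$. The reduction of Quimper et al. [18] spends two values per Boolean variable and one per clause. Ours spends one value per Boolean variable and none per clause.

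Take an $\ell$-CNF formula, $\ell\ge2$, with $m\ge1$ clauses on the variable set $D=[1,d]$. Let $F(S)$ be the number of clauses falsified when exactly the variables in $S$ are true. Expanding each clause as a polynomial gives $F(S)=\sum_{A\subseteq S}c_A$, where $|c_A|\le m$ and $c_A=0$ for $|A|>\ell$. Let $p(s)=\sum_{i=1}^{\ell}\binom si$. The second differences of $p$ are at least 1.

Fix $j\in[1,d-1]$ and put $w=j(d-j)$. For each $A\subseteq D$ with $1\le|A|\le\ell$, create $w(2m+c_A)$ variables with domain $A$. The number of variables whose domain is contained in $S$ is then
$$C(S)=w\bigl(2m\,p(|S|)+F(S)-F(\emptyset)\bigr),$$
and $n=C(D)$. Give every value the list $\{\alpha,\beta\}$, where
$$\alpha=(d-j)\bigl(2m\,p(j)-F(\emptyset)\bigr),\qquad\beta=j\bigl(2m(p(d)-p(j))+F(D)\bigr).$$

**Lemma 3.** *This instance is satisfiable iff $F(T)=0$ for some $T$ of size $j$.*

*Proof.* We have $j\alpha+(d-j)\beta=n$ and $\alpha>0$. By convexity, $\alpha/w\le2m(p(j)-p(j-1))$ and $\beta/w\ge2m(p(j+1)-p(j))$, so $\beta-\alpha\ge2mw$. Hence a vector $z\in\{\alpha,\beta\}^D$ has sum $n$ iff the set $T$ on which it equals $\alpha$ has size $j$. By Hall's theorem, such a vector comes from an assignment iff $z(S)\ge C(S)$ for all $S$. Since $z(T)-C(T)=-wF(T)$, the condition $F(T)=0$ is necessary.

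Suppose $F(T)=0$, and let $s=|S|$. The inequality holds with equality for $S=\emptyset$, $T$ and $D$. If $s=j$ and $S\ne T$, then $z(S)\ge j\alpha+2mw\ge C(S)$.

Now let $s\notin\{0,j,d\}$, and let $\bar p$ be the piecewise linear interpolation of $p$ at $0,j,d$. The bound on the second differences gives $\bar p(s)\ge p(s)+1/2$. Also, $z(S)$ is at least the piecewise linear interpolation of $(0,0)$, $(j,j\alpha)$, $(d,n)$ at $s$. Therefore
$$z(S)\ge w\bigl(2m\,\bar p(s)-F(\emptyset)\bigr)\ge w\bigl(2m\,p(s)+m-F(\emptyset)\bigr)\ge C(S).\qquad\square$$

For fixed $\ell$ the instance has polynomial size. Trying all $j$, and testing $\emptyset$ and $D$ directly, decides the formula.

**Theorem 2.** *Under SETH, there is no $\varepsilon>0$ for which satisfiability of extended-gcc can be decided in time $(2-\varepsilon)^d(n+d)^{O(1)}$, even if all values have the same two-element list.*

## 5 General Factors in Single-Exponential Time

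### 5.1 Matching in a Graph with Copies

From now on an *instance* is a graph $\Gamma$ with an independent set $\Sigma$ of *special* vertices, each having a list $K(v)\subseteq[1,N]$, where $N\ge|V(\Gamma)|$ is polynomial in the input size. The other vertices are *ordinary*. For a nonnegative vector $z\in\mathbb Z^\Sigma$, the graph $\Gamma(z)$ replaces each special $v$ by $z_v$ pairwise nonadjacent copies. A *solution* is a vector $z\in\prod_vK(v)$ such that $\Gamma(z)$ has a perfect matching. Equivalently, it is the degree vector on $\Sigma$ of a general factor of $\Gamma$ with list $\{1\}$ at ordinary vertices. Cornuéjols's algorithm therefore applies to instances.

Tutte's construction [15] turns any general factor problem into an instance. Make the original vertices special, subdivide every edge twice, and give each original vertex a pendant neighbour. Replace its list by $\{\deg(v)+1-j:j\in K(v)\}$. An edge belongs to the factor iff its two subdividing vertices are matched together. This preserves intervals, parity intervals and the lengths of gaps.

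Two kinds of lists can be built into the graph. For a parity interval $\{a,a+2,\dots,b\}$, replace $v$ by $b$ ordinary copies and add a clique of $b-a$ ordinary *absorbers* adjacent to these copies. For an interval $[a,b]$, use $b$ copies and $b-a$ pairwise nonadjacent absorbers, and join the absorbers also to one new special vertex $o$. The vertex $o$ is shared by all intervals, has a pendant neighbour, and may take any positive multiplicity up to the number of vertices.

The *deficiency* $\operatorname{def}$ of a graph is the number of vertices missed by a maximum matching. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. By the Gallai–Edmonds theorem [15], every graph has a unique partition $(A,P,O)$, computable in polynomial time, with the following properties.

- **(G1)** Every component of $O$ is factor-critical.
- **(G2)** $P$ has a perfect matching and no edge to $O$.
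- **(G3)** Every nonempty $Y\subseteq A$ has neighbours in more than $|Y|$ components of $O$.

The set $O$ consists of the vertices missed by some maximum matching. Every maximum matching matches $A$ into distinct components of $O$, and the deficiency is the number of these components minus $|A|$. By (G3) and Hall's theorem, some maximum matching has no edge leaving a prescribed component of $O$, and adding a copy of a vertex of $A$ lowers the deficiency by one.

Let $z$ be positive. By symmetry, the copies of a vertex lie in the same part, so the partition of $\Gamma(z)$ is a partition of $V(\Gamma)$. Let $S$ be the set of special vertices in $A$. Let $T$ be the set of special vertices in $O$ that have no neighbour in $O$. The copies of any other special vertex lie in $P$ or in a single component of $O$ with at least three vertices.

We call $(S,T)$ the *type* of $z$, and we call $z$ *neutral* if its type is $(\emptyset,\emptyset)$. Let $\partial T$ be the set of neighbours of $T$, and let $\Gamma_{S,T}=\Gamma-S-T-\partial T$.

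**Lemma 4.** *Consider vectors in $[1,N]^\Sigma$.*

*(a) Neutral vectors that are congruent modulo 2 have the same partition, and it can be computed in polynomial time from their parities.*

*(b) A vector $z$ has type $(S,T)$ iff its restriction to $\Sigma-S-T$ is neutral for $\Gamma_{S,T}$, with partition $(A',P',O')$ say, and $(A'\cup S\cup\partial T,\,P',\,O'\cup T)$ satisfies (G3) in $\Gamma(z)$. The latter is then the partition of $\Gamma(z)$.*

*Proof.* (a) Let $z$ be neutral. Turn the copies of each special vertex into a clique, and enlarge each clique two vertices at a time until it has size $N$ or $N+1$. Every new edge lies within $P$, lies within one component of $O$, or repeats an existing adjacency to $A$. Two new copies can be matched to each other. If one of them is deleted, the other can be matched to an old copy. So (G1)–(G3) are preserved. The final graph depends only on the parities, and the claim follows by uniqueness.

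(b) If $z$ has type $(S,T)$, then $\partial T\subseteq A$. Deleting $S$, $T$ and $\partial T$ preserves (G1) and (G2). It preserves (G3) because the remaining vertices of $A$ have no neighbour in $T$. So the restriction is neutral, with the stated partition. Conversely, the partition in the statement satisfies (G1) and (G2), the copies of $T$ being singleton components. If it also satisfies (G3), it is the partition of $\Gamma(z)$, and the type is $(S,T)$. □

It follows that the partition of $\Gamma(z)$ can be computed from the type and the parities outside $S\cup T$. There are at most $4^{|\Sigma|}$ possibilities.

### 5.2 Counting the Neutral Vectors

Let $k=|\Sigma|$. For disjoint $S_0,T_0\subseteq\Sigma$ and a parity vector $\pi$ on $R=\Sigma-S_0-T_0$, let $\eta(S_0,T_0,\pi)$ count the vectors in $\prod_{v\in R}K(v)$ that have parities $\pi$ and are neutral for $\Gamma_{S_0,T_0}$. Classifying all vectors with parities $\pi$ by their type gives, by Lemma 4,

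$$\prod_{v\in R}|\{j\in K(v):j\equiv\pi_v\}|=\sum_{S,T}\eta(S_0\cup S,\,T_0\cup T,\,\pi|_{R-S-T})\;\theta(S_0,T_0,S,T,\pi).\tag{1}$$

The sum is over disjoint $S,T\subseteq R$, and we omit the terms with $\eta=0$. The factor $\theta$ counts the choices of $z$ on $S\cup T$, in the lists and with the given parities, for which the partition of Lemma 4(b) satisfies (G3). The term with $S=T=\emptyset$ is $\eta(S_0,T_0,\pi)$.

**Lemma 5.** *Each $\theta$ can be computed in time $2^{|S|+|T|}\,\mathrm{poly}$.*

*Proof.* By Lemma 4(a) the partition $(A,P,O)$ is known. Form a bipartite graph whose node set $\Omega$ consists of the vertices of $A$ and the components of $O$, without making copies. A node $v\in S\cup T$ has weight $z_v$, and every other node has weight 1.

Put $\epsilon=1/(|A|+1)$. Since weights are integers, (G3) is equivalent to
$$\text{weight}(Y-A)-\text{weight}(Y\cap A)\ge\epsilon|Y\cap A|$$
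for every $Y\subseteq\Omega$ that contains all neighbours of $Y\cap A$. To impose this on all $Y$, subtract from the right side a large constant for each edge from $Y\cap A$ to $\Omega-Y$. Move the fixed weights to the right side and negate the coordinates in $S$. The system now has the form of Lemma 2. □

Equation (1) determines all $\eta$ by induction on $|R|$. For the running time, each special vertex contributes a factor 2 for lying in $S_0$ or $T_0$, a factor $2\cdot2\cdot2$ for lying in $S$ or $T$ (side, parity, and Lemma 5), or a factor 2 for its parity when it lies in none of these. The total is $(2+8+2)^k\,\mathrm{poly}$.

The graph $\Gamma(z)$ has a perfect matching iff $z$ is neutral and $O=\emptyset$. So a solution exists iff $\eta(\emptyset,\emptyset,\pi)>0$ for some $\pi$ whose partition has $O=\emptyset$. An instance with $k$ special vertices is thus solved in time $12^k\,\mathrm{poly}$. Together with the absorbers, this proves the following.

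**Theorem 3.** *In a graph with $\nu$ vertices in which all but $k$ lists are intervals or parity intervals, general factor can be solved in time $12^k\nu^{O(1)}$. In particular, time $12^\nu\nu^{O(1)}$ suffices for arbitrary lists.*

## 6 Lists with Few Long Gaps

Let $H$ be the set of special vertices whose lists have a long gap, and let $k=|H|$. We call these vertices *hard* and the other special vertices *soft*.

A *link* of a list is a pair $\{j,j+1\}$ contained in it. Cutting a smooth list between the two elements of each link splits it into parity intervals, which we call *blocks*. Dudycz and Paluch [9] use a similar splitting. If we knew the right block for each soft vertex, Section 5 would finish the job.

Our algorithm guesses the hard coordinates approximately and tests one candidate. If the test fails, either the instance splits into two instances with fewer hard vertices, or the candidate reveals suitable blocks for almost all soft vertices.

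### 6.1 Walking Between Solutions

A *step* from $p$ towards $q$ changes one coordinate of $p$ by one in the direction of $q$. A set $J\subseteq\mathbb Z^k$ is a *jump system* [4] if, for all $p,q\in J$, every step from $p$ towards $q$ either ends in $J$ or can be followed by a second step towards $q$ that does. A jump system in $\mathbb Z$ has no long gap.

Let $J_0$ be the set of all $z\ge0$ such that $\Gamma(z)$ has a perfect matching. It is a jump system. Indeed, superpose perfect matchings of $\Gamma(p)$ and $\Gamma(q)$. A copy present in only one of the two graphs starts an alternating path that ends at another such copy, and switching along this path performs two steps towards $q$.

The next lemma is a counting form of an argument of Lovász [14]. Passing from $p$ to $p'$ *crosses* a link of the list of $v$ if both elements of the link lie between $p_v$ and $p'_v$, inclusive.

**Lemma 6.** *Give every special vertex a smooth list $K'(v)$, and let $q$ be a solution for these lists. Let $p\in J_0$ and $\phi=\sum_v\operatorname{dist}(p_v,K'(v))$. Then there is a solution $p'$ for these lists, coordinatewise between $p$ and $q$, such that passing from $p$ to $p'$ crosses at most $\phi$ links in total.*

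*Proof.* While $\phi>0$, take a step towards $q$ in a coordinate that is outside its list. By smoothness this lowers $\phi$ by one, and it crosses no link. Follow it by a second step towards $q$ that returns to $J_0$. The second step raises $\phi$ by at most one, and leaves $\phi$ unchanged if it crosses a link. So $\phi$ never increases over a pair of steps, and it drops at each crossing. The process ends because the distance to $q$ decreases. □

A vertex is *free* if its list is replaced by all nonnegative integers. Every step in a free coordinate crosses a link, so Lemma 6 bounds the movement of the free coordinates.

In particular, when all lists are smooth, *the projection of the solutions onto any set of free coordinates is a jump system*. To force a step from $p$ towards $q$ with $q_v>p_v$, apply Lemma 6 with the list $[p_v+1,\infty)$ at $v$ and $\phi=1$. The case $q_v<p_v$ is symmetric.

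A *signed chain* is a sequence $\tau_j=\sum_{i\le j}\pm e_{\rho(i)}$, $1\le j\le k$, given by a permutation $\rho$ and a fixed sign for each $i$. Each signed chain is a basis of $\mathbb Z^k$, and the $2^kk!$ cones they generate tile $\mathbb R^k$. We use two known facts about a finite nonempty jump system $J$.

- **(J1)** For each of these cones, a single point of $J$ maximizes $w\cdot p$ for all $w$ in the cone [4].
- **(J2)** If $p\in J$ does not maximize a linear function, some point of $J$ at $\ell_1$-distance at most 2 from $p$ has a larger value [1].

Below, $\tau$ ranges over $\{0,\pm1\}^k$, and $h_J(\tau)=\max_{p\in J}\tau\cdot p$.

**Lemma 7.** *If $x\in\mathbb Z^k$ satisfies $\tau\cdot x\le h_J(\tau)+c$ for all $\tau$, then some $p\in J$ has $\|x-p\|_1\le c+k^2$.*

*Proof.* Let $p\in J$ be closest to $x$ in Euclidean distance. Let $t\le k+1$ be the least positive integer that is not among the numbers $|x_i-p_i|$. Put $U=\{i:|x_i-p_i|>t\}$, and let $\tau$ be the sign of $x-p$ on $U$ and zero elsewhere.

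Suppose $\tau\cdot p<h_J(\tau)$. The improvement given by (J2) contains a step towards $x$ in $U$, which lowers the squared distance by at least $2t+1$. Its other step, if any, either is also a step towards $x$ in $U$, or lies outside $U$ and raises the squared distance by at most $2t-1$. This contradicts the choice of $p$.

Hence $\sum_{i\in U}|x_i-p_i|=\tau\cdot x-h_J(\tau)\le c$. Each other coordinate contributes at most $k$. □

### 6.2 Restricting Lists to Blocks

A *restriction* $L$ chooses a block $L(v)=\{a_v,\dots,b_v\}$ for some of the soft vertices. The graph $\Gamma_L$ replaces these vertices by copies and absorber cliques as in Section 5.1. Let $U$ be the set of unrestricted special vertices. Fix a positive vector $z$ on $U$ with $\delta=\operatorname{def}\Gamma_L(z)>0$, and let $(A,P,O)$ be the partition of $\Gamma_L(z)$.

The definitions of $S$ and $T$ extend to restricted vertices. The absorbers of a restricted vertex $v$ are located as follows.

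- If $v\in S$, they form an even component of the graph minus $A$, so they lie in $P$.
- If $v\in T$, they lie in $A$.
- Otherwise they lie in $P$ or in a component of $O$, together with the copies of $v$. By (G3) they cannot lie in $A$.

Let $\mathcal Q$ be the set of components of $O$ other than the copies of vertices of $T$. We regard $Q\in\mathcal Q$ as a vertex set of $\Gamma$. With the original lists, $\Gamma[Q]$ and $\Gamma-Q$ are instances. There are two ways to improve $L$. The second recalls the treatment of factor-critical components by Cornuéjols et al. [7].

- **(I1)** If $v\in S$ is restricted and $b_v<\max K(v)$, move to the next block above. If $v\in T$ is restricted and $a_v>\min K(v)$, move to the next block below.
- **(I2)** If $Q\in\mathcal Q$ and $\Gamma[Q]$ has a solution that agrees with $z$ on $Q\cap U$, give the restricted vertices of $Q$ the blocks containing that solution.

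**Lemma 8.** *Both operations lower the deficiency.*

*Proof.* Let $v\in S$, so that the next block starts at $b_v+1$. Deleting the absorbers of $v$ and adding one copy lowers the deficiency by one. The further copies and absorbers of the new block are equal in number and can be matched together.

Let $v\in T$, so that the next block ends at $a_v-1$. Take a maximum matching that misses a copy of $v$. It matches every absorber of $v$ to a copy. Deleting these pairs and the missed copy leaves $a_v-1$ copies and lowers the deficiency by one. The new absorbers can be matched among themselves.

For (I2), take a maximum matching with no edge leaving $Q$ and replace its part in $Q$ by a perfect matching. □

Say that $Q$ is *closed* for $q\in J_0$ if $\Gamma(q)$ has a perfect matching with no edge leaving $Q$. If $q$ is a solution, its restrictions then solve $\Gamma[Q]$ and $\Gamma-Q$. Conversely, any solutions of these two instances combine into a solution of $\Gamma$.

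**Lemma 9.** *Suppose (I1) does not apply. Let $q\in J_0$ have $q_v\in K(v)$ at all restricted vertices. Then the number of components in $\mathcal Q$ that are closed for $q$ is at least*
$$\delta+(q-z)(T\cap U)-(q-z)(S\cap U).$$

*Proof.* Put $t_v=z_v$ on $U$, $t_v=b_v$ on $S-U$, and $t_v=a_v$ on $T-U$. Let $A_0$ be the set of ordinary vertices of $\Gamma$ in $A$. From the location of the absorbers,
$$\delta=|\mathcal Q|-|A_0|+t(T)-t(S).$$
In a perfect matching of $\Gamma(q)$, every edge leaving a copy of a vertex of $T$, or leaving a member of $\mathcal Q$, ends in $A_0$ or at a copy of a vertex of $S$. So at most $|A_0|+q(S)-q(T)$ members of $\mathcal Q$ are not closed. At least $\delta+(q-t)(T)-(q-t)(S)$ are therefore closed. Since (I1) does not apply, $q\le t$ on $S-U$ and $q\ge t$ on $T-U$. □

### 6.3 Repairing a Small Deficiency

**Lemma 10.** *Let $W$ be a set of soft vertices, and let $L$ restrict all other soft vertices. Suppose that there are a solution $q$ and a vector $y\in\prod_{w\in W}K(w)$ with $\operatorname{def}\Gamma_L(q_H,y)\le r$. Then, given only the instance, $W$, $L$ and $r$, a solution can be found in time $2^{O((r+1)(|H|+|W|))}\,\mathrm{poly}$.*

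*Proof.* We use induction on $r$. Put $U=H\cup W$. For the analysis, choose $y$ to minimize the deficiency $\delta$ and, subject to this, the $\ell_1$-distance to $q_W$. Put $z=(q_H,y)$.

We first run the algorithm of Section 5.2 on $\Gamma_L$. It succeeds if $\delta=0$. Otherwise we branch over the at most $4^{|U|}$ possible partitions, and we follow the branch that has the partition of $\Gamma_L(z)$. If (I1) applies, or if (I2) applies to a component disjoint from $U$, we perform the operation and recurse with $r-1$. Neither test needs $z$.

Suppose that neither applies. We claim that $q_w\le y_w$ for $w\in W\cap S$. Otherwise, raise $y_w$ to the next element of $K(w)$, which is one or two larger and at most $q_w$. The first new copy lowers the deficiency by one, and a second raises it by at most one. This contradicts the choice of $y$. In the same way, $q_w\ge y_w$ for $w\in W\cap T$.

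By Lemma 9, some $Q\in\mathcal Q$ is closed for $q$. It meets $U$, since otherwise (I2) would apply. We branch over the at most $|U|$ such components. The instance $\Gamma-Q$ satisfies the hypothesis with $r-1$, and we solve it recursively.

It remains to solve $\Gamma[Q]$. Its restricted graph is factor-critical, so adding one copy of a vertex of $Q\cap U$ creates a perfect matching. This gives a vector whose restricted coordinates lie in their blocks. Apply Lemma 6 to this vector and $q$, with lists $\{q_v\}$ at hard vertices and $K(v)$ elsewhere. We have $\phi\le1$, so $\Gamma[Q]$ has a solution in which at most one restricted vertex has changed its block. We try all polynomially many such changes with the algorithm of Section 5.2.

The recursion has depth at most $r$ and branches $2^{O(|U|)}$ ways at each level. □

### 6.4 Guessing the Hard Coordinates Approximately

A *cell* is a set of vectors $y\in\mathbb Z^k$ defined by a signed chain and an integer interval for each $\tau_j\cdot y$. It has at most $2^k$ corners, and they are integral. A cell is *$M$-narrow* for a jump system $J$ if
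$$M\,|\tau\cdot(y-y')|\le h_J(\tau)-\tau\cdot y\qquad\text{for all $\tau$ and all $y,y'$ in the cell.}\tag{2}$$
Cook et al. [5] also partition a polyhedron by geometrically growing slacks. We need cells defined by chains, so that we can search them by dynamic programming.

**Lemma 11.** *Given $M\ge2$ and the values $h_J(\tau)$ of a jump system $J\subseteq[0,N]^k$, we can list $(Mk^k\log N)^{O(k)}$ cells such that every point of $J$ lies in a listed cell that is $M$-narrow.*

*Proof.* Put $\kappa=k2^kk!(M+2)$. Partition the positive integers into consecutive intervals $[a,a+\lfloor a/\kappa\rfloor]$. Only $O(\kappa\log(kN+1))$ of them meet $[1,2kN+1]$. For every signed chain, list all cells that confine each $h_J(\tau_j)-\tau_j\cdot y+1$ to one of these intervals.

Fix $x^*\in J$ and define
$$\psi(w)=\max_{p\in J}w\cdot(p-x^*)+\|w\|_\infty.$$
This function is convex and is positive for $w\ne0$. By (J1) it is linear on the cone of each signed chain. So the convex body $\{\psi\le1\}$ is a union of $2^kk!$ simplices, each with vertices $0$ and $\tau_j/\psi(\tau_j)$ for a signed chain.

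Choose the chain whose simplex has the largest volume. Write a nonzero $\tau$ as $\sum_jc_j\tau_j$. Replacing vertex $j$ of the simplex by $\tau/\psi(\tau)$ multiplies the volume by $|c_j|\psi(\tau_j)/\psi(\tau)$, and the new simplex stays in the body. Hence $|c_j|\psi(\tau_j)\le2^kk!\,\psi(\tau)$.

Take the listed cell for this chain that contains $x^*$. Any two of its points satisfy $|\tau_j\cdot(y-y')|\le\psi(\tau_j)/\kappa$, and so
$$|\tau\cdot(y-y')|\le\psi(\tau)/(M+2).$$
If $\psi(\tau)<M+2$, then $\tau\cdot y$ is constant on the cell by integrality, and (2) holds because $x^*\in J$. Otherwise
$$h_J(\tau)-\tau\cdot y\ge\psi(\tau)-1-\frac{\psi(\tau)}{M+2}\ge\frac{M\psi(\tau)}{M+2},$$
which gives (2). □

A *soft solution* is a vector of $J_0$ whose soft coordinates lie in their lists. From now on, $J$ is the set of hard parts of soft solutions. It is a jump system by Section 6.1, and we write $h=h_J$. Membership in $J$ is tested by Cornuéjols's algorithm, and $h$ is computed by local search using (J2). We fix
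$$R=3^k(2k^2+2),\qquad M=2R+3k^2+2.$$

### 6.5 The Critical Case

In this subsection we assume that $k\ge1$, that $x\notin J$ is a positive vector, and that $L$ restricts all soft vertices. We also assume that $\Gamma_L(x)$ is factor-critical with at least three vertices. Adding or deleting one copy of any special vertex then gives a graph with a perfect matching. A soft vertex $v$ is *switched* in a soft solution $q$ if $q_v\notin L(v)$.

**Lemma 12.** *A soft solution $q$ has at most $\|q_H-x\|_1+1$ switched vertices.*

*Proof.* Fix $u\in H$. There is a soft solution with hard part $x+e_u$. Apply Lemma 6 from $q$ towards it, with singleton lists on $H$. We get a soft solution $p$ with $p_H=x+e_u$, and at most $\|q_H-x\|_1+1$ vertices change their block. It suffices to show that no vertex is switched in $p$.

Suppose that $p_w>b_w$. Then $b_w$ and $b_w+1$ both belong to $K(w)$. Fix the hard coordinates at $x$, make $w$ free, and let $I$ be the set of values that $w$ takes in solutions of the modified instance. Deleting a copy of $w$ from $\Gamma_L(x)$ shows that $I$ has an element at most $b_w-1$. Lemma 6, applied to $p$ with $\phi=1$, shows that $I$ has an element at least $p_w-1\ge b_w$.

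Since $I$ has no long gap, it contains $b_w$ or $b_w+1$. This puts $x$ in $J$, a contradiction. The case $p_w<a_w$ is symmetric, with a copy added instead of deleted. □

The next lemma is the main step. It bounds the number of switched vertices throughout a narrow cell, however large the cell is.

**Lemma 13.** *Suppose that $x$ and $y$ lie in one $M$-narrow cell. Then every soft solution $q$ with $\|q_H-y\|_1\le k^2$ has fewer than $R$ switched vertices.*

*Proof.* Suppose not. Choose a set $Y$ of $R$ switched vertices and divide it into $3^k$ groups of size $2k^2+2$. We find a group that can be frozen at its values in $q$ while the hard part returns close to $x$.

Call $\tau$ *relevant* if $\lambda_\tau=\tau\cdot(x-y)\ge1$. For a relevant $\tau$, inequality (2) gives $h(\tau)-\tau\cdot q_H\ge M\lambda_\tau-k^2$.

Make $H\cup Y$ free and consider the jump system on these coordinates. In it, walk from $q$ towards a soft solution attaining $h(\tau)$. Begin each move with a hard step that raises $\tau\cdot p_H$, where $p$ is the current point, and take a second step when needed. Stop when $\tau\cdot p_H\ge h(\tau)$. No move lowers $\tau\cdot p_H$. A move that changes a coordinate in $Y$ changes it by one and raises $\tau\cdot p_H$ by one. The final point $p^\tau$ therefore satisfies
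$$\gamma_\tau:=\tau\cdot(p^\tau_H-q_H)\ge M\lambda_\tau-k^2,\qquad\|p^\tau_Y-q_Y\|_1\le\gamma_\tau.$$
Each of its coordinates in $Y$ lies between two list elements, and so is within distance one of its list.

For each relevant $\tau$, at most one group accounts for more than $\gamma_\tau/2$ of the distance $\|p^\tau_Y-q_Y\|_1$. There are fewer than $3^k$ relevant vectors. So some group $Z$ has $\|p^\tau_Z-q_Z\|_1\le\gamma_\tau/2$ for all of them.

Let $J_Z$ be the jump system of hard parts of soft solutions that agree with $q$ on $Z$. For a relevant $\tau$, extend $p^\tau$ to a vector of $J_0$ whose soft coordinates outside $Y$ lie in their lists. Apply Lemma 6 from this vector towards $q$, with $H$ free, singleton lists on $Z$, and the original lists elsewhere. Here $\phi\le\gamma_\tau/2+R$, so the hard part moves by at most this amount. Thus
$$h_{J_Z}(\tau)\ge\tau\cdot q_H+\frac{\gamma_\tau}2-R\ge\tau\cdot y-k^2+\frac{M\lambda_\tau-k^2}2-R\ge\tau\cdot y+\lambda_\tau=\tau\cdot x.$$
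For every other $\tau$,
$$h_{J_Z}(\tau)\ge\tau\cdot q_H\ge\tau\cdot y-k^2\ge\tau\cdot x-k^2.$$

By Lemma 7, some point of $J_Z$ is within distance $2k^2$ of $x$. It comes from a soft solution in which all $2k^2+2$ vertices of $Z$ are switched. This contradicts Lemma 12. □

**Lemma 14.** *Suppose we are given an $M$-narrow cell that contains $x$ and the hard part $x^*$ of some solution. Then a solution can be found in time $2^{2^{O(k)}}\,\mathrm{poly}$.*

*Proof.* By (2), each corner $y$ of the cell satisfies $\tau\cdot y\le h(\tau)$ for all $\tau$. By Lemma 7, some soft solution has its hard part within distance $k^2$ of $y$. We find one by testing all integer points within this distance. Let $W$ be the union of the switched vertices of these soft solutions, one per corner. Lemma 13 gives $|W|\le2^kR$.

Let $L'$ be $L$ with the restrictions on $W$ removed. Let $J'$ be the jump system of hard parts of soft solutions that respect $L'$. Every corner is within distance $k^2$ of $J'$, and $x^*$ is a convex combination of the corners. Hence $\tau\cdot x^*\le h_{J'}(\tau)+k^2$ for all $\tau$.

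By Lemma 7, some soft solution $p$ that respects $L'$ has $\|p_H-x^*\|_1\le2k^2$. Adding or deleting a vertex changes the deficiency by one, so $\operatorname{def}\Gamma_{L'}(x^*,p_W)\le2k^2$. Lemma 10 applies with $r=2k^2$. □

### 6.6 Finding a Solution

Algorithm 2 puts the pieces together. A call to the procedure of Lemma 14 is abandoned if a corner has no nearby soft solution or if $|W|>2^kR$. Every vector returned is checked, so a wrong guess cannot produce a wrong answer.

> **if** $H=\emptyset$ **then** run Cornuéjols's algorithm and stop
> **if** $J=\emptyset$ **then** fail, **else** compute $h$
> **for** each cell listed by Lemma 11 **do**
>   find $x\in\prod_{v\in H}K(v)$ in the cell, and skip the cell if there is none
>   choose any restriction $L$ of all soft vertices
>   apply (I1) and (I2) to $\Gamma_L(x)$ as long as possible
>   **if** the deficiency is zero **then return** the corresponding solution
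>   **for** each $Q\in\mathcal Q$ that meets $H$ **do**
>     solve $\Gamma-Q$ recursively
>     **if** $H\not\subseteq Q$ **then** solve $\Gamma[Q]$ recursively, **else** use Lemma 14 on $\Gamma[Q]$
>     **if** both succeed **then return** the union of the two solutions
> fail

**Algorithm 2:** Finds a solution of an instance whose set of hard vertices is $H$.

The vector $x$ is found in polynomial time by dynamic programming over the partial sums $\tau_j\cdot x$. By Lemma 8 there are polynomially many improvements. Each is tested by the Gallai–Edmonds decomposition and Cornuéjols's algorithm.

**Lemma 15.** *If the instance has a solution, Algorithm 2 finds one.*

*Proof.* We use induction on $k$. Let $q^*$ be a solution, and consider the iteration for an $M$-narrow cell containing $x^*=q^*_H$. A vector $x$ is found, since $x^*$ is a candidate. Suppose that the improvements stop at deficiency $\delta>0$. Let $\sigma\in\{0,\pm1\}^H$ be $+1$ on $T\cap H$, $-1$ on $S\cap H$, and zero elsewhere.

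By Lemma 9, every soft solution $q$ has at least $\delta+\sigma\cdot(q_H-x)$ closed components. Each closed component contains a hard vertex, since (I2) does not apply. So there are at most $k$ of them, and $h(\sigma)-\sigma\cdot x\le k-1<M$. Inequality (2) now forces $\sigma\cdot(x^*-x)=0$. Therefore some $Q$ that meets $H$ is closed for $q^*$, and both $\Gamma[Q]$ and $\Gamma-Q$ have solutions.

The instance $\Gamma-Q$ has fewer than $k$ hard vertices. If $H\not\subseteq Q$, so does $\Gamma[Q]$, and we are done by induction.

If $H\subseteq Q$, then $\sigma=0$ and $Q$ is the only component that can be closed. It is therefore closed for every soft solution. Since $\Gamma-Q$ has a solution, $\Gamma[Q]$ has the same jump system $J$ as $\Gamma$, and the cell is still $M$-narrow. The restricted graph of $Q$ is factor-critical with at least three vertices, and $x\notin J$ because (I2) does not apply. So Lemma 14 succeeds. □

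The recursion has depth at most $k$, and each call makes at most $(k^k\log N+2)^{O(k)}$ recursive calls. Since $(\ln N)^s\le s!\,N$ for every $s$, the total number of calls is $2^{k^{O(1)}}N$. Apart from its recursive calls, each takes time $2^{2^{O(k)}}\,\mathrm{poly}$. With the reductions of Sections 2 and 5.1, we obtain our main result.

**Theorem 4.** *In a graph with $\nu$ vertices in which at most $k$ lists have a long gap, general factor can be solved in time $2^{2^{O(k)}}\nu^{O(1)}$. If at most $k$ lists of an extended-gcc have a long gap, domain consistency can be enforced in time $2^{2^{O(k)}}(n+d)^{O(1)}$.*

In particular, bipartite general factor is fixed-parameter tractable in the size of one side whenever the lists on the other side are smooth. Gutin et al. [11] proved this for singleton lists, and proved W[1]-hardness when lists of the form $\{0,r\}$ are allowed there.

## 7 Conclusions

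We showed that extended-*gcc* and general factor are fixed-parameter tractable in the number of lists that violate Cornuéjols's condition. For extended-*gcc*, each list that is not an interval costs at most a factor of two, which is optimal under SETH. We also solved general factor with arbitrary lists in single-exponential time. We do not know whether the dependence on $k$ in Theorem 4 can be made single-exponential, or what the best base in Theorem 3 is.
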